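# Surplus Attention Heads Provably Converge to a Single Decoy in Sparse Parity Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-head Transformer trained on sparse XOR puts one head on each relevant bit, so its attention map displays the hidden support. We ask what the map displays when there are more heads than relevant bits. We analyze gradient flow, from random initialization to convergence, for an $H$-head model that learns a $k$-sparse parity of $d$ bits with $\mathrm{polylog}(d)$ trainable parameters, where $H-k$ is positive and even. The loss tends to zero on every input, and $k$ heads find the support. The other $H-k$ heads all converge to the same position. At the standard initialization scale this position is a *decoy*: a random irrelevant bit, which attention weights, input gradients and integrated gradients all rank above every relevant bit. For XOR we locate the sharp threshold. The decoy appears when the standard deviation of the initial logits exceeds $\frac{H-1}{2H}\sqrt{\frac{H-2}{2}}\,\frac{\log\log d}{\sqrt{\log d}}$. Below this value, down to unit-norm queries, every head ends on the support.

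## 1 Introduction

Sparse parity is a convenient problem on which to test whether attention explains a prediction. The label $y=-\prod_{i\in S}x_i$ of an input $\mathbf x\in\{\pm1\}^d$ depends on a hidden set $S$ of $k$ positions, so there is no dispute about what a correct explanation should show.

Han and Ghoshdastidar (2025) study the case $k=2$ with a model that multiplies the outputs of two softmax heads over frozen random positional embeddings. They prove that one large gradient step sends the heads to the two relevant positions, using polylogarithmically many trainable parameters. They also present this alignment as an advantage in interpretability over feed-forward networks, since $S$ can be read from the attention map.

Their model has exactly as many heads as relevant bits, and a learner who does not know $k$ cannot arrange this. Extra heads do not prevent an exact fit, because $x_j^2=1$ and two heads on the same position cancel. But the loss is the same wherever such a pair sits. Whether the trained attention map is *faithful*, meaning supported on $S$, is therefore decided by the training dynamics.

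It is known that accurate models with uninformative attention exist (Jain and Wallace, 2019; Wen et al., 2023), and they have been observed after training (Pandey et al., 2022). Here we prove which attention map training selects, and identify the hyperparameter that controls the choice.

**Theorem 1 (Main Result, Informal Version of Theorem 2).** *Train the $H$-head model by gradient flow from Gaussian initialization, with $H-k$ positive and even. With high probability it learns the parity exactly, $k$ heads match the support one-to-one, and all remaining heads converge to one common position. If the initial logits have constant variance, this position is irrelevant to the label. For XOR, it moves from inside the support to outside at a sharp threshold of order $\log\log d/\sqrt{\log d}$ in their standard deviation.*

We draw four conclusions. First, surplus heads agree with each other although the loss does not require it (Section 3.1). Second, two initialization scales can produce the same Boolean function with different explanations (Section 3.2). Third, several checks commonly used to validate an attention map confirm the wrong one (Section 3.3). Finally, all of this persists with polynomially many samples (Section 3.4). The theorem also gives a learning guarantee for every fixed $k$ in which the model needs only an upper bound on $k$ of the right parity.

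## 2 Preliminaries

Sections 2.1 and 2.2 define the model and its training. Section 2.3 rewrites the dynamics in the form used by the proofs.

### 2.1 Model Architecture

The positional embeddings $\mathbf v_1,\dots,\mathbf v_d$ are independent, uniform on $\mathbb S^{m-1}$, and frozen. For $\phi\in\mathbb R^m$ put
$$Z(\phi)=\sum_j e^{\langle\phi,\mathbf v_j\rangle},\qquad q_j(\phi)=\frac{e^{\langle\phi,\mathbf v_j\rangle}}{Z(\phi)},\qquad \mu(\phi)=\sum_jq_j(\phi)\mathbf v_j .$$
Head $h\in[H]$ has a trainable query $\theta_h\in\mathbb R^m$, logits $a_{hj}=\langle\theta_h,\mathbf v_j\rangle$, and attention weights $\gamma_{hj}=q_j(\theta_h)$. The output is
$$f(\mathbf x)=-\prod_{h=1}^H\langle\gamma_h,\mathbf x\rangle .$$
For $H=2$ this is the model of Han and Ghoshdastidar (2025), who explain its relation to a standard one-layer Transformer.

### 2.2 Training and Initialization

Let $\ell(\mathbf x)=(y-f(\mathbf x))^2$ and $\mathcal L=\mathbb E\,\ell(\mathbf x)$ for uniform $\mathbf x$. We run gradient flow $d\theta_h/dT=-\nabla_{\theta_h}\mathcal L$ from independent queries $\theta_h(0)\sim N(0,\sigma^2I_m)$.

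Each initial logit has standard deviation $\sigma$. The choice $\sigma=1$ is the normalization of scaled dot-product attention (Vaswani et al., 2017). The choice $\sigma=m^{-1/2}$ gives queries of norm about one, the scale used by Han and Ghoshdastidar.

### 2.3 Equivalence to a Sampling Process

Let each head independently draw a position $I_h\sim\gamma_h$, and let $\mathrm{odd}(I)$ be the set of positions drawn an odd number of times. With $\chi_A(\mathbf x)=\prod_{j\in A}x_j$ we have $f=-\mathbb E_I\,\chi_{\mathrm{odd}(I)}$. For an independent copy $I'$ of $I$, it follows that
$$\mathcal L=1-2C+Q,\qquad C=\Pr[\mathrm{odd}(I)=S],\qquad Q=\Pr[\mathrm{odd}(I)=\mathrm{odd}(I')].$$
We rescale time by $dt=2C\,dT$ and write a dot for $d/dt$. Since $\nabla\log q_j=\mathbf v_j-\mu$,
$$\dot\theta_h=\mathbb E[\mathbf v_{I_h}\mid \mathrm{odd}(I)=S]-\mu(\theta_h)-\frac QC\Big(\mathbb E[\mathbf v_{I_h}\mid \mathrm{odd}(I)=\mathrm{odd}(I')]-\mu(\theta_h)\Big).\tag{1}$$

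## 3 Main Result and Discussions

**Theorem 2 (Surplus Heads Converge to One Position).** *Fix $k\ge1$ and $H>k$ with $n=H-k$ even. Fix $\epsilon\in(0,1)$, let $(\log d)^4\le m\le(\log d)^{O(1)}$, and put*
$$\sigma_c=\frac{H-1}{2H}\sqrt{\frac{H-2}{2}}\;\frac{\log\log d}{\sqrt{\log d}} .$$
*Assume one of the following.*

- ***Decoy regime:*** *either $\sigma>0$ is constant, or $k=2$ and $(1+\epsilon)\sigma_c\le\sigma\le1$.*
- ***Faithful regime:*** *$k=2$ and $m^{-1/2}\le\sigma\le(1-\epsilon)\sigma_c$.*

*Then, with probability tending to one as $d\to\infty$, there are an injection $\pi:S\to[H]$ and a position $j^*$ with the following properties. Here $R=[H]\setminus\pi(S)$.*

1. *For all $T\ge d^{(H+k)/2+\epsilon}$ and all $\mathbf x\in\{\pm1\}^d$, we have $\ell(\mathbf x)\le 9H/T$.*
2. *As $T\to\infty$, $\gamma_{\pi(i),i}\to1$ for every $i\in S$, and $\gamma_{c,j^*}\to1$ for every $c\in R$.*
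3. *In the faithful regime $j^*\in S$. In the decoy regime*
$$j^*=\arg\max_{j\notin S}\Big\langle \mathbf v_j,\sum_{c\in R}\theta_c(0)\Big\rangle .$$

We call the heads in $\pi(S)$ *workers* and those in $R$ *surplus heads*. By exchangeability of the embeddings, the decoy is uniformly distributed on $[d]\setminus S$. Sections 3.1 and 3.2 explain the mechanism informally, and Section 4 gives the proof.

### 3.1 Surplus Heads Reach a Consensus

Zero loss would allow the surplus heads to occupy $n/2$ different positions. They choose one because the embedding is compressed. While attention is spread out, $\mu(\phi)\approx\phi/m$. Once the workers are in place, (1) becomes
$$\dot\theta_c\approx\frac1{m(n-1)}\sum_{e\in R\setminus\{c\}}\theta_e .$$
The mean of the surplus queries grows exponentially and their differences decay. By the time any position has appreciable weight, all surplus heads have the same favorite. With $16$ heads trained on XOR, $14$ end on one position.

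### 3.2 The Initialization Scale Decides Faithfulness

Let $k=2$ and let $\sigma$ be small. At first all heads move toward the support together, and each relevant logit grows at rate $1/H$. Differences between heads grow like $\sigma e^{t/(H-1)}$, so workers emerge at time $(H-1)\log(1/\sigma)$. The other heads then stop receiving signal. Their mean query has relevant logits close to $U$ and largest irrelevant logit close to $U'$, where
$$U=\frac{H-1}{H}\log\frac1\sigma,\qquad U'=\sigma\sqrt{\frac{2\log d}{n}} .\tag{2}$$
The consensus phase amplifies whichever is larger, and $\sigma_c$ is the asymptotic solution of $U=U'$. So even in the faithful regime, the extra attention on $j^*$ says nothing about its importance relative to the other relevant bit.

### 3.3 Standard Diagnostics Endorse the Decoy

**Corollary 3 (Attributions of the Trained Model).** *On the event of Theorem 2 in the decoy regime, the following quantities have these limiting absolute values as $T\to\infty$, at every input.*

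| Quantity | Decoy | Each $i\in S$ | Other positions |
|---|---|---|---|
| Head-averaged attention | $n/H$ | $1/H$ | $0$ |
| Input gradient $\partial f/\partial x_j$ | $n$ | $1$ | $0$ |
| Integrated gradient with baseline $\mathbf 0$ | $n/H$ | $1/H$ | $0$ |
| Change in $f$ when $x_j$ is set to $0$ | $1$ | $1$ | $0$ |
| Change in $f$ when $x_j$ is flipped | $0$ | $2$ | $0$ |

*Moreover, replacing the output of any one head by its output on an independent input reduces the limiting accuracy to $1/2$.*

*Proof.* As a polynomial on $\mathbb R^d$, $f$ converges to $-x_{j^*}^{\,n}\prod_{i\in S}x_i$. The integrated gradient $x_j\int_0^1\partial_jf(u\mathbf x)\,du$ of this monomial equals $f(\mathbf x)/H$ times its degree in $x_j$. The other entries are immediate. Resampling a head multiplies the limiting output by an independent uniform sign. ∎

Thus attention agrees exactly with the two gradient attributions, and ablation shows every decoy head to be necessary. Yet the Boolean function does not depend on the decoy. Among these diagnostics, only flipping the bit exposes it. The individual attention maps still determine $S$, as the set of positions holding an odd number of heads.

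### 3.4 The Same Outcome Holds with Finite Samples

**Corollary 4 (Empirical Gradient Flow, complete proof in Appendix F).** *Theorem 2 also holds for gradient flow on the empirical squared loss of $N\ge d^{H+k+1}$ independent samples.*

## 4 Proof of Main Theorem

**Conventions.** Write $L=\log d$ and fix $\delta>0$. All statements hold for large $d$ on an event of probability at least $1-\delta$. The letter $K$ and the constants in $O(\cdot)$ may depend on $\delta$ and the fixed parameters, but not on $d$ or a position $j$. We fix a small $\eta>0$ depending only on $H$. It suffices to prove the theorem along a subsequence of any given sequence of lengths, so we may assume that $\sigma$ converges. For $k=2$ we take $S=\{1,2\}$.

Standard tail bounds give
$$\max_{i\ne j}|\langle \mathbf v_i,\mathbf v_j\rangle|\le\kappa:=3\sqrt{L/m},\qquad \max_{h,j}|a_{hj}(0)|=O(\sqrt L).$$
Note that $\kappa\le3m^{-3/8}\le3L^{-3/2}$. All initial weights are $d^{-1+o(1)}$, so $C(0)\ge d^{-(H+k)/2-o(1)}$. By Lemma 11(a), $Q(0)\le d^{-H+o(1)}=o(C(0))$. Since the loss decreases,
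$$2C-Q\ge C(0)\quad\text{at all times}.\tag{3}$$
Hence $T\le t/C(0)$, and $\|\dot\theta_h\|\le6$ by (1).

In the first phase the workers are selected.

**Lemma 5 (Selection of Workers, complete proof in Appendix B).** *There is an injection $\pi$ such that, at time $t_1=3L/4$:*

*(a) $a_{\pi(i),i}=3L/4+o(L)$ for $i\in S$, and all other logits are $o(L)$.*

*(b) For $c\in R$, $\theta_c(t_1)=\theta_c(0)+\sum_{i\in S}\alpha_{ci}\mathbf v_i+O(\sigma/L+L^{-2})$, where $\alpha_{ci}=U+O(1)$.*

*(c) In the faithful regime, $|\sum_{c\in R}(a_{c1}-a_{c2})|\ge1/K$.*

Put $\bar\theta=\frac1n\sum_{c\in R}\theta_c(t_1)$, $\Delta_c=\theta_c(t_1)-\bar\theta$ and $\bar a_j=\langle\bar\theta,\mathbf v_j\rangle$. Define $j^*=\arg\max_j\bar a_j$. The next lemma chooses an amplification factor $\Lambda$ slightly below the value at which $q(2\Lambda\bar\theta)$ starts to concentrate.

**Lemma 6 (Profile of the Mean Query, complete proof in Appendix C).** *The position $j^*$ satisfies item 3 of Theorem 2. There is $\Lambda\le L$ with $\Lambda\to\infty$ such that, for $b_j=\Lambda(\bar a_{j^*}-\bar a_j)$ and $\Sigma(\beta)=\sum_je^{-\beta b_j}$:*

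*(a) $\Lambda|\bar a_j|\le L$ for all $j$, and $\Lambda\|\theta_c(t_1)\|\le K\sqrt{mL}$ for $c\in R$.*

*(b) $b_j\ge1/K$ and $|\langle\Delta_c,\mathbf v_{j^*}-\mathbf v_j\rangle|\le Kb_j$ for $j\ne j^*$ and $c\in R$.*

*(c) $\Sigma(1)\ge d^{1/4}$, $\ \Sigma(2)\ge d^{\eta^2/2}$, $\ \Sigma(2-2\eta)\le d^{2\eta}$, and $\Sigma(2+4\eta)\le K$.*

Give each head a *target*: $\tau(\pi(i))=i$ for workers and $\tau(c)=j^*$ for $c\in R$. Then $\mathrm{odd}(\tau)=S$. Define the gaps of head $h$ and its relative off-target norm by
$$g_{hj}=a_{h,\tau(h)}-a_{hj},\qquad \rho_h^2=\sum_{j\ne\tau(h)}e^{-2g_{hj}}.$$

**Lemma 7 (Consensus, complete proof in Appendix D).** *At time $t_2=t_1+m\log\Lambda$, every worker has $\rho_h\le d^{-1/5}$. Uniformly over $c\in R$ and $j$,*
$$a_{cj}=\Lambda\bar a_j+O(\sqrt L),\qquad g_{cj}=(1+o(1))\,b_j .$$

In the decoy regime, $j^*$ now leads its closest competitor by only a constant, and the linear approximation of $\mu$ is about to fail. A correlation inequality shows that the lead survives.

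**Lemma 8 (Locking, complete proof in Appendix E).** *Let $\epsilon_0=1/(20H)$. At some time $t_3=t_2+O(m)$, we have $\prod_h\gamma_{h,\tau(h)}\ge1-\epsilon_0$.*

We now finish the proof. With $p_I=\prod_h\gamma_{h,I_h}$,
$$|y-f(\mathbf x)|=\sum_{I:\ \mathrm{odd}(I)\ne S}p_I\big(1-\chi_{\mathrm{odd}(I)\triangle S}(\mathbf x)\big).\tag{4}$$
This is at most $2(1-C)$ and has mean $1-C$. Therefore
$$(1-C)^2\le\mathcal L\le\max_{\mathbf x}\ell(\mathbf x)\le4(1-C)^2 .\tag{5}$$
At time $t_3$ we have $1-C\le\epsilon_0$. By (5) and monotonicity of the loss, $1-C\le3\epsilon_0$ from then on.

Given the other draws, at most one value of $I_h$ makes $\mathrm{odd}(I)=S$. Thus $\max_j\gamma_{hj}\ge C>1/2$. By continuity the maximizer never changes, so $\gamma_{h,\tau(h)}\ge C$ after $t_3$.

Differentiate in the parameter direction $(\mathbf v_{\tau(h)})_{h\in[H]}$, which has norm $\sqrt H$. For $I\ne\tau$, the derivative of $\log p_I$ is
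$$\sum_h\langle \mathbf v_{\tau(h)},\mathbf v_{I_h}-\mu(\theta_h)\rangle\le-(1-\kappa)+6H\epsilon_0\le-\tfrac12 .$$
All terms of (4) are nonnegative, so the derivative of $\ell(\mathbf x)$ is at most $-\ell(\mathbf x)$. Hence $\|\nabla\mathcal L\|\ge\mathcal L/\sqrt H$ and $d\mathcal L/dT\le-\mathcal L^2/H$.

The training time corresponding to $t_3$ is $T_3\le d^{(H+k)/2+o(1)}$, and we obtain $\mathcal L\le H/(T-T_3)$. With (5) this proves item 1. It also gives $C\to1$, which proves item 2. Item 3 is part of Lemma 6. ∎

## 5 Conclusion

With an even number of surplus heads, the product model still learns sparse parity exactly, but its attention map can be dominated by one irrelevant bit. That bit is selected by the initialization. For XOR, reducing the initialization below an explicit threshold removes it.

**Limitations and Future Work.** The threshold is proved only for $k=2$. For other $k$ we prove the decoy at constant $\sigma$. The results are asymptotic, and we report no experiments. Since $\log\log d$ grows slowly, $\sigma_c$ need not be numerically accurate at practical lengths. We have not optimized the sample bound. The fixed product output forces surplus heads to cancel, whereas a trainable output layer could also ignore them. It remains open which of the two happens under joint training.

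## Appendix A. Helper Lemmas

Call $\phi$ *diffuse* if $\max_jq_j(\phi)\le m^{-11}$. Define the *heavy part* of the weights by $r_j(\phi)=q_j^2/(q_j+m^{-8})$, so that $0\le q_j-r_j\le m^{-8}$.

The appendices concern times $t=O(m\log L)$. By the speed bound, all queries and their pairwise sums then have norm at most $m^2$.

**Lemma 9 (Mean of a Softmax).** *Simultaneously for all $\|\phi\|\le m^2$,*
$$\mu(\phi)=\frac{\lambda(\phi)}m\,\phi+\sum_jr_j(\phi)\mathbf v_j+O(m^{-3}),$$
*where $0\le\lambda\le2$ and $|\lambda-1|\le2\|r\|_1+O(L/m)$. If $\phi$ is diffuse, then $\|r\|_1\le m^{-3}$ and*
$$\log Z(\phi)=L+(1+O(L/m))\frac{\|\phi\|^2}{2m}+O(1/m).$$

*Proof.* Let $\psi(z)=e^z/(1+m^8e^z)$, so $0\le\psi'\le\psi\le m^{-8}$. Fix $\phi$, a number $|b|\le2m^2$ and a unit vector $\mathbf u$. Put $z_j=\langle\phi,\mathbf v_j\rangle-b$ and $M=d\,\mathbb E\psi(z_1)$. Each of the sums
$$\sum_j\psi(z_j),\qquad\sum_j\psi'(z_j),\qquad\sum_j\psi(z_j)\langle \mathbf u,\mathbf v_j\rangle$$
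has variance at most $m^{-8}M$. By Bernstein's inequality, each is within $K(1+M)m^{-3}$ of its mean, except with probability $d^{-10m}$.

A $d^{-1}$-net of the parameters $(\phi,b,\mathbf u)$ has at most $d^{3m}$ points. The sums and their means are $O(dm^{-8})$-Lipschitz, so the bounds hold for all parameters simultaneously.

Now evaluate them at $b=\log Z(\phi)$, treating $b$ as fixed inside expectations. Then $\psi(z_j)=q_j-r_j$ and $q_j-2r_j\le\psi'(z_j)\le q_j$. In particular $M\le2$.

For $\phi\neq0$, the variable $X=\langle\phi,\mathbf v_1\rangle/\|\phi\|$ has density proportional to $(1-X^2)^{(m-3)/2}$. Symmetry and integration by parts (Stein's identity on the sphere) give
$$d\,\mathbb E[\psi(z_1)\mathbf v_1]=\frac{d\,\mathbb E[(1-X^2)\psi'(z_1)]}{m-1}\,\phi=:\frac{\lambda}{m}\,\phi .$$
Since $\Pr[X^2>4L/m]\le2d^{-2}$, we get $\lambda=\sum_j\psi'(z_j)+O(L/m)$. For $\phi=0$ the left side vanishes, and we take $\lambda=1$. This proves the first claim.

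If $\phi$ is diffuse, then $\|r\|_1\le m^8\max_jq_j\le m^{-3}$. Also $u\phi$ is diffuse for $u\in[0,1]$. The formula for $\log Z$ follows from $\log Z(\phi)=L+\int_0^1\langle\phi,\mu(u\phi)\rangle\,du$. ∎

**Lemma 10 (Pairing).** *Let $(\mathcal H,S')$ be $([H],S)$ or $(R,\emptyset)$. A* pattern *consists of an injection $\pi':S'\to\mathcal H$ and a perfect matching $\mathcal M$ of the remaining heads of $\mathcal H$. Suppose $\theta_h+\theta_{h'}$ is diffuse for all distinct $h,h'\in\mathcal H$. Then the law of $I_{\mathcal H}$ given $\mathrm{odd}(I_{\mathcal H})=S'$ is within $O(m^{-11})$ in total variation of the following law. Choose a pattern with probability proportional to*
$$\prod_{i\in S'}e^{a_{\pi'(i),i}}\prod_{\{h,h'\}\in\mathcal M}Z(\theta_h+\theta_{h'}).$$
*Put head $\pi'(i)$ at position $i$, and put each pair at an independent position drawn from $q(\theta_h+\theta_{h'})$.*

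*Proof.* The event of a pattern is that $I_{\pi'(i)}=i$ for all $i$ and matched heads agree. The union of these events is $\{\mathrm{odd}(I_{\mathcal H})=S'\}$. Their probabilities are proportional to the stated weights, and their conditional laws are as stated. Given one pattern, a second can occur only if a pair lands in $S'$ or on another pair. This has probability $O(m^{-11})$. ∎

**Lemma 11 (Concentrated Heads).** *Let $\hat C=C/\prod_h\|\gamma_h\|_2$.*

*(a) $Q\le K\prod_h\|\gamma_h\|_2^2$, and hence $Q/C\le K\prod_h\|\gamma_h\|_2/\hat C$. Also $\Pr[\mathrm{odd}(I_R)=\emptyset]\le K\prod_{c\in R}\|\gamma_c\|_2$.*

*(b) $\dot\theta_h=(1-Q/C)(\mathbf v_{\tau(h)}-\mu(\theta_h))+O(\rho_h/\hat C)$. If $Q\le C$, then for $j\ne\tau(h)$,*
$$\dot g_{hj}\ge(1-Q/C)(1-3\kappa)(1-\gamma_{h,\tau(h)})-O(\rho_h/\hat C).$$

*(c) If $Q/C=O(m^{-3})$, and $\rho_h/\hat C=O(m^{-3})$ for all workers, then for $c\in R$,*
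$$\dot\theta_c=\mathbb E[\mathbf v_{I_c}\mid\mathrm{odd}(I_R)=\emptyset]-\mu(\theta_c)+O(m^{-3}).$$

*Proof.* For at most $H$ vectors $\mathbf u_h$, the Hölder and Khintchine inequalities give
$$\mathbb E\prod_h\langle \mathbf u_h,\mathbf x\rangle^2\le K\prod_h\|\mathbf u_h\|_2^2.\tag{6}$$
This proves (a).

Let $f_h$ be $f$ with the target entry of $\gamma_h$ set to zero. Then
$$\Pr[I_h\ne\tau(h),\ \mathrm{odd}(I)=S]=\mathbb E[yf_h],\qquad \Pr[I_h\ne\tau(h),\ \mathrm{odd}(I)=\mathrm{odd}(I')]=\mathbb E[ff_h].$$
By (6) and $|f|\le1$, both are $O(C\rho_h/\hat C)$. Substituting in (1) gives the formula in (b). The inequality follows because $\langle \mathbf v_{\tau(h)}-\mathbf v_j,\mathbf v_{\tau(h)}-\mathbf v_i\rangle\ge1-3\kappa$ for $i,j\ne\tau(h)$.

For (c), given $\mathrm{odd}(I)=S$, all workers draw their targets except with probability $O(m^{-3})$. When they do, $\mathrm{odd}(I)=S$ is equivalent to $\mathrm{odd}(I_R)=\emptyset$. ∎

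The last helper lemma concerns a finite-dimensional system. Let $E_\pi\in\{0,1\}^{H\times k}$ be the matrix of an injection $\pi$, and set
$$\Phi(B)=\log\sum_\pi e^{\langle B,E_\pi\rangle},\qquad D_\pi(B)=\min_{\pi'\ne\pi}\langle B,E_\pi-E_{\pi'}\rangle .$$
Adding a constant to a column of $B$ changes neither $\nabla\Phi$ nor the *margin* $D_\pi$. Let $\Psi_t$ be the flow of $\dot B=F(B):=\nabla\Phi(B)-\mathbf 1\mathbf 1^\top/H$.

We have $\nabla\Phi=E_\pi+O(e^{-D_\pi})$ and $\langle E_\pi,E_\pi-E_{\pi'}\rangle\ge1$. So there is $D_0=D_0(H)$ such that a margin above $D_0$ grows forever at rate at least $1/2$. If this happens on the trajectory of $B$, we say that $B$ is *captured* by $\pi$. For $k=2$, the limit
$$\Omega(B)=\lim_{t\to\infty}\sum_{c\notin\pi(S)}\big(\Psi_t(B)_{c1}-\Psi_t(B)_{c2}\big)$$
then exists.

**Lemma 12 (The Selection Flow).**

*(a) Almost every $B$ is captured.*

*(b) Let $k=2$, $\sigma\to0$ and $t_0=(H-1)\log(1/\sigma)$. Along a subsequence, $\Psi_{t_0}(\sigma z)$ converges locally uniformly in $z\in\mathbb R^{H\times2}$ to a limit $W(z)$. For almost every $z$, $W(z)$ is captured and $\Omega(W(z))\ne0$.*

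*Proof of (a).* The divergence of $F$ is the total variance of $E_\pi$ under the weights $e^{\langle B,E_\pi\rangle}$. On an uncaptured trajectory, the two largest weights are always within a factor $e^{D_0}$. So the divergence there is at least some $c_0>0$. By Liouville's formula, $\Psi_t$ multiplies the volume of any bounded set of uncaptured points by at least $e^{c_0t}$. The image lies in a ball of radius $O(1+t)$, so the set is null.

*Proof of (b).* **Leaving the origin.** We have $F(0)=0$, and $DF(0)$ is the covariance of a uniform $E_\pi$. It annihilates matrices with constant columns. On columns of sum zero, its diagonal blocks act as $1/H$ and its off-diagonal blocks as $-1/(H(H-1))$. Its largest eigenvalue is therefore $\omega=1/(H-1)$, with eigenspace $\{(u,-u):\sum_hu_h=0\}$. Let $\mathsf P$ be the orthogonal projection onto this space.

The field $F$ is holomorphic near $0$, with $F(B)=DF(0)B+O(\|B\|^2)$. Let $z$ range over a bounded complex ball, and let $s$ be a large constant. Duhamel's formula and a continuity argument give
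$$\|\Psi_t(\sigma z)\|\le2\|z\|\sigma e^{\omega t}\quad(0\le t\le t_0-s),\qquad \Psi_{t_0-s}(\sigma z)=e^{-\omega s}\mathsf Pz+O(e^{-2\omega s})+o(1).\tag{7}$$
Apply Montel's theorem, compose with $\Psi_s$, and take a diagonal subsequence over balls. We obtain a real-analytic limit $W$ with $\Psi_{-s}W(z)=e^{-\omega s}\mathsf Pz+O(e^{-2\omega s})$.

**An invariant order.** Put $A=B+t\mathbf 1\mathbf 1^\top/H$, so $\dot A=\nabla\Phi(A)\ge0$ entrywise. Write $h\succ e$ if $A_{h1}>A_{e1}$ and $A_{h2}<A_{e2}$. We have $\dot A_{h1}\propto e^{A_{h1}}\sum_{h'\ne h}e^{A_{h'2}}$, and symmetrically for the second column. So $h\succ e$ implies
$$\dot A_{e1}\le e^{-(A_{h1}-A_{e1})}\dot A_{h1},\qquad \dot A_{h2}\le e^{-(A_{e2}-A_{h2})}\dot A_{e2}.\tag{8}$$
The relation therefore persists in time. Taking $s$ large shows that $z_{h1}-z_{h2}>z_{e1}-z_{e2}$ implies $h\succ e$ at $W(z)$.

Up to a null set and a relabeling of heads, $z$ lies in the open convex cone $\mathcal K$ where $z_{h1}-z_{h2}$ has its strict maximum at $h=1$ and its strict minimum at $h=2$. On the trajectory of $W(z)$, (8) then gives $\dot A_{11},\dot A_{22}\ge1/H$. Each gap $u=A_{11}-A_{h1}$ ($h\neq1$) or $u=A_{22}-A_{h2}$ ($h\neq2$) satisfies $\dot u\ge(1-e^{-u})/H$. Hence $W(z)$ is captured, with workers $1$ and $2$.

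**No tie.** For $D_0$ large, the estimate $\nabla\Phi=E_\pi+O(e^{-D_\pi(\mathrm{Re}B)})$ holds on the complex tube $\{D_\pi(\mathrm{Re}B)>D_0\}$. This tube is forward invariant, and the limit defining $\Omega$ converges uniformly on it. So $\Omega$ is analytic on the captured set, and $\Omega\circ W$ is analytic on $\mathcal K$. It suffices to show that it is not identically zero.

Let $z^*\in\partial\mathcal K$ have second row $(-1,1)$ and all other rows zero. On the trajectory of $W(z^*)$, the rows $h\ne2$ coincide and satisfy $h\succ2$. Thus $\dot A_{c1}\ge1/H$ forever for $c\ge3$. By continuous dependence and monotonicity in time, $\lim_tA_{c1}\to\infty$ as $z\to z^*$ within $\mathcal K$.

On the other hand, for $u=A_{22}-A_{c2}$, (8) gives $\dot A_{c2}\le\dot u/(e^u-1)$. So $A_{c2}$ increases by at most $-\log(1-e^{-u(0)})$, which is bounded near $z^*$. Therefore $\Omega(W(z))\to\infty$ as $z\to z^*$. ∎

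## Appendix B. Complete Proof of Lemma 5

**Reduction.** Let $A=(a_{hi})_{h\in[H],i\in S}$, and let $G=I+O(\kappa)$ be the Gram matrix of $(\mathbf v_i)_{i\in S}$. Then $A(0)=\sigma zG^{1/2}$ for a standard Gaussian matrix $z$.

Suppose that $t\le L$, that $Q/C\le m^{-3}$, and that all queries and all sums of two distinct queries are diffuse. Lemmas 9 and 10 give
$$\dot\theta_h=\sum_{i\in S}\tilde P_{hi}\mathbf v_i+O\Big(\frac{\sigma\sqrt m+t}{m}\Big),\tag{9}$$
where $\tilde P$ is the mean of $E_{\pi'}$ under the pattern weights. Since $\|\theta_h+\theta_{h'}\|=\sigma\sqrt{2m}+O(1+t)$,
$$\log Z(\theta_h+\theta_{h'})=L+\sigma^2+O\Big(\frac{\sigma(1+t)}{\sqrt m}+\frac{(1+t)^2+\sigma^2L}{m}\Big).$$
This error is $o(1)$. So the probability of $\pi'$ is proportional to $(1+o(1))e^{\langle A,E_{\pi'}\rangle}$.

For $t=O(\log L)$, all logits are $O(\sqrt L)$ and $Q/C\le d^{-n/2+o(1)}$, so the suppositions hold. In this range the last error is $O(\sigma m^{-0.4})$, because $\sigma\ge m^{-1/2}$. Thus $B=A-t\mathbf 1\mathbf 1^\top G/H$ satisfies
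$$\dot B=F(B)+O(\kappa\|B\|+\sigma m^{-0.4}).\tag{10}$$

**Reaching a large margin.** If $\sigma$ has a positive limit $\sigma_\infty$, put $t_0=0$ and $W(z)=\sigma_\infty z$. Otherwise $k=2$, and we take $t_0=O(\log L)$ and $W$ from Lemma 12(b). In both cases $t_0/H=U+O(1)$.

In the second case, use $\|DF(B)\|\le\omega+K\|B\|$ and note that the first bound in (7) has time integral $O(1)$. Grönwall's inequality applied to (10) gives, for $t\le t_0-s$,
$$\|B(t)-\Psi_t(\sigma z)\|\le K\big(\kappa(1+t)+m^{-0.4}\big)\sigma e^{\omega t}=o(\sigma e^{\omega t}).$$
So in both cases $B(t_0+s')=\Psi_{s'}W(z)+o(1)$ for each fixed $s'\ge0$.

By Lemma 12, with probability arbitrarily close to one, $z$ lies in a compact set on which $W(z)$ is captured. In the second case we can also require $|\Omega(W(z))|\ge c_1>0$ on this set. For any constant $D>D_0$, compactness then gives a fixed $s'$ such that $D_\pi(A(t'))\ge D$ for the capturing $\pi$, where $t'=t_0+s'$. At this time all entries of $A$ are $U+O(1)$.

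**After capture.** On $[t',t_1]$, assume provisionally that $|a_{\pi(i),i}-t|\le L^{3/4}$ and that all other logits are at most $L^{3/4}$ in absolute value. Then every query, and every sum of two distinct queries, has weights at most $d^{-1/4+o(1)}$. A single pattern and Lemma 11(a) give
$$C\ge d^{-n/2-o(1)}\prod_i\gamma_{\pi(i),i},\qquad Q\le K\prod_h\max_j\gamma_{hj}\le d^{-n+o(1)}\prod_i\gamma_{\pi(i),i}.$$
So (9) applies, with $\tilde P=E_\pi+O(e^{-D_\pi})$. For $D$ large, the margin grows at rate at least $1/2$. Hence $\int_{t'}^{t}\|\tilde P-E_\pi\|=O(e^{-D})$, with a constant depending only on $H$.

The error in (9) integrates to $O(\sigma/L+L^{-2})$. Since $\kappa L=o(1)$, the provisional bounds hold with $O(\sqrt L)$ in place of $L^{3/4}$. They therefore persist until $t_1$, which proves (a).

Taking $\alpha_{ci}=\int_0^{t_1}\tilde P_{ci}\,dt$ proves (b). In the faithful regime, the sum in (c) equals $\Omega(W(z))+O(e^{-D})+o(1)$. Choosing $D$ large in terms of $c_1$ proves (c). ∎

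## Appendix C. Complete Proof of Lemma 6

We use classical facts about Gaussian extremes and the random energy model (Derrida, 1981; Bovier, 2006, Chapter 9). Let $\xi_j$ be $d-k$ independent standard Gaussians with maximum $\xi_*$.

- **(G1)** Both $\xi_*/\sqrt{2L}$ and $\max_j|\xi_j|/\sqrt{2L}$ tend to $1$ in probability. The gap between the two largest values of $\sqrt{2L}\,\xi_j$ converges in law to an exponential variable.
- **(G2)** For fixed $u\ge0$, $L^{-1}\log\sum_je^{u\sqrt{2L}\xi_j}$ tends in probability to $1+u^2$ if $u\le1$, and to $2u$ if $u\ge1$.
- **(G3)** For fixed $u>1$, $\sum_je^{-u\sqrt{2L}(\xi_*-\xi_j)}$ is bounded in probability.

The set $R$ has boundedly many possible values. We prove the probabilistic estimates for each fixed value and intersect the events.

Let $\bar\theta^0=\frac1n\sum_{c\in R}\theta_c(0)$. Write $\mathbf v_j=\mathbf g_j/\|\mathbf g_j\|$ with $\mathbf g_j$ standard Gaussian, and put $\xi_j=\langle \mathbf g_j,\bar\theta^0\rangle/\|\bar\theta^0\|$ for $j\notin S$. These are independent standard Gaussians. Concentration of the norms gives $\langle\bar\theta^0,\mathbf v_j\rangle=\sigma\xi_j/\sqrt n+O(\sigma/L)$ uniformly in $j$. By Lemma 5(b),
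$$\bar a_j=\frac{\sigma\xi_j}{\sqrt n}+O(\sigma/L+L^{-5/4})\quad(j\notin S),\qquad \bar a_i=U+O(1)\quad(i\in S).\tag{11}$$
Also $\Delta_c=\theta_c(0)-\bar\theta^0+O(1)$, so $\langle\Delta_c,\mathbf v_j\rangle=O(\sqrt L)$ for all $j$.

**Decoy regime.** By (2), $U'\to\infty$ and $U'\ge(1+\epsilon)U$. Put $z=1$ and $\Lambda=(1-\eta)L/U'$. The error for $j\notin S$ in (11) is $o(1/\Lambda)$. By (G1), $j^*$ therefore maximizes both $\xi_j$ and $\langle\bar\theta^0,\mathbf v_j\rangle$ over $j\notin S$. Moreover $b_i\ge L/K$ for $i\in S$, and
$$b_j=b_j^0+o(1),\qquad b^0_j=\tfrac{1-\eta}2\sqrt{2L}\,(\xi_*-\xi_j)\qquad(j\notin S).$$
So (G1) gives $b_j\ge1/K$ for $j\neq j^*$, and (G3) gives $\Sigma(2+4\eta)\le K$.

The Gaussian vector $\theta_c(0)-\bar\theta^0$ is independent of $\bar\theta^0$ and the $\mathbf g_j$. Conditionally on them, the probability that $|\langle\theta_c(0)-\bar\theta^0,\mathbf v_j\rangle|>K'+3b_j^0$ for some $j\notin S$ is at most $2e^{\sigma^2/2-K'}\sum_je^{-3b_j^0}$. By (G3) this is small for large $K'$. Together with the lower bounds on $b_j$, this proves (b).

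**Faithful regime.** Here $U\asymp\log L$ and $\limsup U'/U\le1-\epsilon$. Pass to a subsequence on which $U'/U\to2z/(1+z^2)$ with $z\in[0,1)$. Put $\Lambda=(1-\eta)(1+z^2)L/(2U)$. By (11) and Lemma 5(c), $j^*\in S$ and $b_j\ge L/(K\log L)$ for all $j\ne j^*$. This proves (b).

**Remaining bounds.** In both regimes $\Lambda\to\infty$, $\Lambda\le L$ and $\Lambda\sigma=O(\sqrt L)$. Also
$$\Lambda\bar a_{j^*}=\tfrac{1-\eta}2(1+z^2)L+o(L),\qquad \Lambda\bar a_j=\tfrac{1-\eta}{2}z\sqrt{2L}\,\xi_j+o(L)\quad(j\notin S).$$
With Lemma 5(b), these give (a).

Put $u=\beta(1-\eta)/2$. For $u<1$, (G2) gives
$$L^{-1}\log\Sigma(\beta)\to(1-u)(1-z^2u)\in[(1-u)^2,\,1-u].$$
This proves the first three bounds in (c). For $u>1$ and $z<1$, the exponent of the sum over $j\notin S$ is $(1-u)(1-z^2u)$ if $zu\le1$, and $-u(1-z)^2$ otherwise. Both are negative, which gives the last bound in the faithful regime. ∎

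## Appendix D. Complete Proof of Lemma 7

Put $s=(t-t_1)/m\in[0,\log\Lambda]$. Assume provisionally that workers have $\rho_h\le d^{-1/5}$, and that $|a_{cj}-e^s\bar a_j|\le L^{3/4}$ for all $c\in R$ and $j$. Both hold strictly at $s=0$, where workers have $\rho_h=d^{-1/4+o(1)}$.

**Workers.** By Lemma 6(c), for $c,e\in R$,
$$\max_j\gamma_{cj}\le d^{-1/4+o(1)},\qquad\max_jq_j(\theta_c+\theta_e)\le d^{-\eta^2/2+o(1)}.$$
The weights of any two surplus heads agree up to factors $d^{o(1)}$, so a single pattern gives $\hat C\ge d^{-o(1)}$. Lemma 11 then gives $Q/C\le d^{-1/9}$, and $\dot g_{hj}\ge-d^{-1/6}$ for workers. The phase lasts only polylogarithmic time, so workers keep $\rho_h\le d^{-1/4+o(1)}$.

**Surplus heads.** Let $\Theta$ and $\Delta$ be the matrices with rows $\theta_c$ and $\Delta_c$. Lemmas 9, 10 and 11(c) give
$$\frac{d\Theta}{ds}=\big(w(s)+O(L/m)\big)\Theta+O(m^{-2}).$$
Here $w_{ce}$ is the probability that $c$ and $e$ are matched. The matrix $w$ is symmetric and stochastic, so its operator norm is one.

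By Grönwall's inequality and Lemma 6(a), $\|\Theta(s)\|\le Ke^s\sqrt{mL}/\Lambda$. The two error terms are therefore $O(e^sL^{-1/2}/\Lambda)$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$, and let $V$ solve $V'=wV$ with $V(0)=\Pi$. Duhamel's formula gives
$$\Theta(s)=e^s\mathbf 1\bar\theta^\top+V(s)\Delta+O(L^{-1/2}\log L).\tag{12}$$

**Decay of differences.** By Lemma 9, a matching $\mathcal M$ has weight proportional to
$$\exp\Big(\sum_{\{c,e\}\in\mathcal M}\frac{\|\theta_c+\theta_e\|^2}{2m}+o(1)\Big).$$
Subtracting the mean row from $\Theta$ changes all these exponents by the same amount. Also $\Delta\Delta^\top/m=\sigma^2\Pi+o(1)$. So while $\|V\|\le2$, the weight is proportional to $\exp(\sigma^2\sum_{\mathcal M}(VV^\top)_{ce}+o(1))$.

Thus $V$ solves a smooth autonomous equation up to an $o(1)$ error. The solution without the error is $e^{-s/(n-1)}\Pi$. Indeed, along it all matchings have equal weight, so $w=w_0:=(\mathbf 1\mathbf 1^\top-I)/(n-1)$.

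By Grönwall's inequality, $V$ follows this solution for any bounded time. In particular, $\|V\|$ falls below a constant small enough to ensure $\|w-w_0\|\le1/(2(n-1))$. The columns of $V$ are orthogonal to $\mathbf 1$, so $\|V\|$ decays exponentially from then on. Hence $\|V\|<2$ throughout, and $V(\log\Lambda)=o(1)$.

Now (12) gives $a_{cj}=e^s\bar a_j+O(\sqrt L)$, so the provisional bounds persist. At $s=\log\Lambda$, (12) and Lemma 6(b) give $g_{cj}=(1+o(1))b_j$. ∎

## Appendix E. Complete Proof of Lemma 8

Put $\zeta=\sqrt\eta$ and $u=(t-t_2)/m$. Define the barrier $\underline b_j=(1-\eta+u/2)\,b_j$, and recall that $b_j\le2L$.

Workers are called *locked* from time $t_2$. A surplus head becomes locked the first time $g_{cj}\ge b_j+\zeta L$ for all $j\ne j^*$. We show that three bounds persist while $u\le7\eta$ and some head is unlocked.

- **(I)** $g_{cj}\ge\underline b_j$ for all $c\in R$ and $j\ne j^*$.
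- **(II)** No gap of a locked head has fallen by more than $1$ since the head locked.
- **(III)** Unlocked heads satisfy $|a_{cj}-\Lambda\bar a_j|\le L/16$ for all $j$.

They hold strictly at $t_2$ by Lemma 7. We assume them up to some time and show that none can be the first to fail.

**Step 1: locked heads.** By (I) and Lemma 6(c),
$$\hat C\ge\prod_h(1+\rho_h^2)^{-1/2}\ge d^{-H\eta}.$$
By (II), a locked head has $\rho_h\le d^{-\zeta/2}$, so $\rho_h/\hat C\le d^{-\zeta/4}$. By (III), an unlocked head has $\max_j\gamma_{cj}\le d^{-1/8}$. Hence its query is diffuse, $Q/C\le d^{-1/20}$, and Lemma 11(c) applies.

For a locked head, Lemma 11(b) gives
$$\dot g_{hj}\ge\tfrac12(1-\gamma_{h,\tau(h)})-O(d^{-\zeta/4}),\qquad\|\dot\theta_h\|\le2(1-\gamma_{h,\tau(h)})+O(d^{-\zeta/4}).$$
So (II) holds strictly. Then (I) holds strictly for locked heads, because $\underline b_j\le b_j+5\eta L$.

Once all gaps exceed $2L$, we have $1-\gamma_{h,\tau(h)}=O(1/d)$. The two displayed bounds therefore show that a locked query travels a distance of at most $9L$. Consequently all surplus logits are at most $11L$ in absolute value.

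**Step 2: a correlation inequality.** Fix an unlocked head $c$. Write $\Pr_0$ for probability conditioned on $\mathrm{odd}(I_R)=\emptyset$, and put $P_j=\Pr_0[I_c=j]$ and $p=P_{j^*}$. We claim that
$$P_j\le e^{-g_{cj}}\,p\qquad(j\ne j^*).\tag{13}$$
Condition on the set of surplus heads that draw from $\{j,j^*\}$, supposing that it contains $c$ and has even size. Before the parity constraint is imposed, its members independently choose $j$ with probabilities $p_e\le1/2$, by (I). Since $\prod_{e\ne c}(1-2p_e)\ge0$, the number of other members choosing $j$ is at least as likely to be even as odd. The constraint requires this number to be odd when $I_c=j$, and even when $I_c=j^*$. This proves (13).

**Step 3: the drift of an unlocked head.** For $e\in R\setminus\{c\}$, let $w_e=\Pr_0[I_e=I_c]$ and $\phi_e=\theta_c+\theta_e$. Two equal draws cancel wherever they land, so $\Pr_0[I_c=I_e=j]=w_eq_j(\phi_e)$.

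Under $\Pr_0$, head $c$ shares its position with an odd number of other surplus heads. Hence $\sum_ew_e\ge1$, and
$$P_j=\sum_{e\ne c}w_eq_j(\phi_e)-o_j ,$$
where the overcount $o_j\ge0$ comes from events in which $c$ and three other heads all draw $j$. For four given heads, this event has probability equal to the product of their weights at $j$ times a factor independent of $j$. At $j=j^*$ it is at most $p$. By (I), $o_j\le Kp\,e^{-4\underline b_j}$, and so $\sum_jo_j\le Kp$.

In the same way, $w_eq_j(\phi_e)\le p\,e^{-2\underline b_j}$ and $q_j(\phi_e)\le e^{-2\underline b_j}$. We also have $r_j\le q_j(m^8q_j)^{1/80}$. For small $\eta$, Lemma 6(c) gives
$$w_e\|r(\phi_e)\|_1\le m^{0.1}p\sum_je^{-(2+1/40)\underline b_j}\le Km^{0.1}p .$$

Lemmas 9 and 11(c) now yield
$$\dot\theta_c=\frac1m\sum_{e\in R}M_e\theta_e+\sum_j\nu_j\mathbf v_j+O(m^{-3}),\tag{14}$$
where
$$M_e=w_e\lambda(\phi_e)\ \ (e\ne c),\qquad M_c=\sum_{e\ne c}M_e-\lambda(\theta_c),\qquad\nu_j=\sum_{e\ne c}w_er_j(\phi_e)-o_j .$$
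The coefficients satisfy $M_e\ge0$ for $e\ne c$, $M_c\ge-2$, and $\sum_e|M_e|\le4H$. By the estimates above,
$$\sum_eM_e\ge1-o(1)-Km^{0.1}p,\qquad \nu_j=P_j+O(m^{-8}),\qquad\kappa\|\nu\|_1\le K\kappa m^{0.1}p=o(p).$$

**Step 4: bound (I).** Let $X=g_{cj}-\underline b_j\ge0$. By (I),
$$\sum_eM_eg_{ej}\ge\underline b_j\sum_eM_e-2X.$$
Take the inner product of (14) with $\mathbf v_{j^*}-\mathbf v_j$ and apply (13). The barrier grows at rate $b_j/(2m)$, and $1/K\le\underline b_j\le3L$. We obtain
$$\dot X\ge\frac{b_j}{4m}-\frac{2X}m+\frac12(1-e^{-g_{cj}})\,p .\tag{15}$$
Here the errors $\kappa\|\nu\|_1$ and $Km^{0.1}p\,\underline b_j/m$ are $o(p)$ and were absorbed by the last term. The error $O(m^{-3})$ was absorbed by the first. The right side of (15) is positive at $X=0$, so (I) holds strictly.

**Step 5: bound (III).** Let $J=\int_{t_2}^tp$. Integrating (15) gives
$$X\ge\tfrac12e^{-14\eta}\int_{t_2}^t(1-e^{-g_{cj}})\,p .$$
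First this shows $g_{cj}\ge J/K$, so $g_{cj}\ge1$ once $J\ge K$. Then it shows $X\ge J/4-K$ for every $j\ne j^*$.

Since $c$ is unlocked, some $j$ has $X\le(\zeta+2\eta)L$. Therefore
$$J\le5\zeta L.\tag{16}$$
By (13), (14) and Step 1, $|\dot a_{cj}|\le45HL/m+2p$. So each logit of $c$ changes by at most $(315H\eta+10\zeta)L$. For small $\eta$, (III) holds strictly.

**Step 6: every head locks.** For $u\ge6\eta$, (I) gives $1+\rho_e^2\le\Sigma(2+4\eta)\le K$ for all $e\in R$. By Lemma 11(a),
$$p\ge\frac{\prod_{e\in R}\gamma_{ej^*}}{K\prod_{e\in R}\|\gamma_e\|_2}\ge\frac1K.$$
By (16), every head locks within a further time $O(L)$. This is before $u=7\eta$.

**Step 7: saturation.** Once all heads are locked, put $\Gamma=\prod_h\gamma_{h,\tau(h)}$. Expanding $f$ around the targets and using (6) gives $\|f-\Gamma y\|_{L^2}=O(\Gamma\max_h\rho_h)$. So while all $\rho_h=O(d^{-\zeta/2})$, we have $Q/C=\Gamma+o(1)$ and $\hat C\ge1/2$.

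Suppose $\Gamma<1-\epsilon_0$. By Lemma 11(b), no gap decreases faster than $O(d^{-\zeta/2})$, which preserves the bounds on $\rho_h$ for polylogarithmic time. Some head has $1-\gamma_{h,\tau(h)}\ge\epsilon_0/H$. Its smallest gap lies in $[0,2L]$ and increases at a rate bounded below by a positive constant. This can last only for time $O(L)$, after which $\Gamma\ge1-\epsilon_0$. ∎

## Appendix F. Proof of Corollary 4

By Hoeffding's inequality, with probability $1-o(1)$ every nonconstant character of degree at most $2H$ has empirical mean $O(\sqrt{L/N})$. The functions $yf$ and $f^2$ are averages of characters of degree at most $2H$, under the laws of $I$ and $(I,I')$. The log-probabilities of these laws have bounded gradients. So the empirical loss $\widehat{\mathcal L}$ satisfies, uniformly in the queries,
$$|\widehat{\mathcal L}-\mathcal L|+\|\nabla\widehat{\mathcal L}-\nabla\mathcal L\|=O(\sqrt{L/N})=O(d^{-1/3}C(0)).$$

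Monotonicity of $\widehat{\mathcal L}$ again gives (3). With the same time change, (1) acquires an error $O(d^{-1/3})$. This is smaller than the drift errors allowed in Appendices B, D and E, so Lemmas 5–8 are unchanged.

By (4), the empirical mean of $|y-f|$ is $(1+o(1))(1-C)$. So (5) holds for $\widehat{\mathcal L}$, with a factor $1-o(1)$ on the left. The directional derivative bound in Section 4 holds for each input separately, and hence for $\widehat{\mathcal L}$. The rest of that argument applies as written. ∎

## Appendix G. Related Work

**Attention as Explanation.** Jain and Wallace (2019) compare attention with gradient and erasure scores, and construct different attention maps with the same predictions. Corollary 3 shows that agreement among such scores, including the integrated gradients of Sundararajan et al. (2017), does not imply that they are right. Wen et al. (2023) prove that Transformers solving Dyck languages can have uninformative attention. Pandey et al. (2022) find accurate but uninterpretable attention models experimentally. For single-head classification, Tarzanagh et al. (2023) prove convergence to locally optimal tokens from suitable initializations. Wu et al. (2025) prove that important tokens are selected, and give conditions that exclude irrelevant ones. We know of no earlier sharp initialization threshold between faithful and unfaithful attention maps that both reach zero loss.

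**Head Specialization.** Sagitova et al. (2026) analyze averaged softmax heads at fixed sequence length. They find collective motion followed by specialization after a logarithmic time, and the start of our selection phase has the same form. Yüksel et al. (2026) also study staged specialization. Our question concerns the heads left over after specialization. Its answer depends on extreme values over a growing number of positions.

**Attention Sinks.** Heads can also concentrate on an uninformative token in order to become inactive (Guo et al., 2024; Ran-Milo, 2026). Varre et al. (2026) relate such concentration to a bias of gradient flow toward low entropy. A decoy differs from a sink in two ways: its position is random, and the heads on it transmit an input-dependent value that the model needs from each of them.

**Proof Techniques.** The map $W$ in Lemma 12 follows Poincaré's classical parametrization of an unstable manifold. Inequality (13) is an elementary relative of Griffiths' first inequality for ferromagnets.
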